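\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{array,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclarePairedDelimiter{\prn}{(}{)}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\width}{\omega_{\psi_1}}
\newcommand{\fin}{\mathrm{end}}
\newcommand{\Rlin}{R_T^{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Minimax-Optimal Small-Loss Regret\\ via Regularization over Martingales}
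\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakaue (2026) showed that online convex optimization on any compact convex domain admits regret $O(GW+\sqrt{GW\Delta_T(u)})$ against every comparator~$u$ at every horizon~$T$. Here $G$ bounds the subgradients, $W$ bounds the \emph{maximal subexponential mean width} of the domain, and $\Delta_T(u)$ is the loss of~$u$ in excess of the per-round minima.
We give a short, self-contained proof of this guarantee, including its stronger linearized form, with a different deterministic learner.
The learner follows the regularized leader over \emph{martingales} in the domain and plays the starting point of the chosen martingale. Its regularizer is minus the expected nuclear norm of the matrix of increments.
One exponential-moment estimate bounds this regularizer by the width, and stability comes from joining two martingales by a coin toss.
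The proof treats all domains at once and uses no curvature revocation, coordinate representation, or multiscale initialization.
Each round is a finite computation, but we do not recover the original algorithm's polynomial running time on standard domains.
\end{abstract}

\section{Introduction}\label{sec:intro}
In online convex optimization (OCO), a learner repeatedly picks a point~$w_t$ from a nonempty compact convex set~$\K\subset\R^d$. It then pays~$f_t(w_t)$, where $f_t$ is continuous and convex, and is shown one subgradient~$g_t\in\partial f_t(w_t)$ with $\norm{g_t}_2\le G$. Its \emph{regret} and \emph{linearized regret} against~$u\in\K$ are
\[
R_T(u)\coloneqq\sum_{t=1}^T\prn*{f_t(w_t)-f_t(u)}
\qquad\text{and}\qquad
\Rlin(u)\coloneqq\sum_{t=1}^T\inpr{g_t,w_t-u}.
\]
A \emph{small-loss bound} improves on the worst-case rate~$\sqrt T$ when the comparator does well. We measure how well it does by
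\[
\Delta_T(u)\coloneqq\sum_{t=1}^T\prn*{f_t(u)-\min_{\K}f_t}
\qquad\text{and}\qquad
N_T(u)\coloneqq\sum_{t=1}^T\max\{\inpr{g_t,u-w_t},0\}.
\]

Classical small-loss bounds in OCO assume smooth losses \citep{srebro2010}. \citet[Theorem~1]{sakaue2026} removed this assumption without introducing any dependence on~$T$, and showed that the resulting rate is optimal on $\ell_p$ balls, ellipsoids, boxes, and the simplex. The domain enters through its maximal subexponential mean width~$\width(\K)$, recalled in Section~\ref{sec:width}. The proof of the upper bound occupies two sections and three appendices of that paper. Our aim is a proof that takes a few pages and explains why this width appears.

\subsection{Contributions}\label{sec:contributions}
We prove the guarantee of \citet[Theorem~1]{sakaue2026}, under the same assumptions, for a new learner.

\begin{theorem}\label{thm:main}
Let $G,W>0$ be known, with $W\ge\width(\K)$, and let $c=5280$. On any inputs with $\norm{g_t}_2\le G$, the deterministic Algorithm~\ref{alg:chain} satisfies, for all $u\in\K$ and all $T\ge1$,
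\begin{equation}\label{eq:main}
\Rlin(u)\le c\prn*{GW+\sqrt{GWN_T(u)}}.
\end{equation}
In particular, if $g_t\in\partial f_t(w_t)$ for all~$t$, then $R_T(u)\le\Rlin(u)\le c\prn[\big]{GW+\sqrt{GW\Delta_T(u)}}$.
\end{theorem}

\paragraph{Method.}
We run follow-the-regularized-leader (FTRL) over finite martingales~$M$ with values in~$\K$. Losses are evaluated at the endpoint of~$M$, and the prediction is its starting point. The objective rewards~$\Phi(M)$, the expected nuclear norm of the matrix whose columns are the increments of~$M$. We need two facts about~$\Phi$. First, $\Phi(M)\le4\width(\K)$, because the dual certificate of the nuclear norm yields a subexponential random vector (Lemma~\ref{lem:range}). Second, choosing between two martingales by a coin toss adds one column to the increment matrix, and this raises~$\Phi$ above its average (Lemma~\ref{lem:splice}). The second fact plays the role of strong convexity, and the usual telescoping argument gives a horizon-independent bound for each fixed parameter~$\eps$ (Theorem~\ref{thm:base}). A chain of two-expert mixtures then combines the different values of~$\eps$ (Section~\ref{sec:adaptation}). Table~\ref{tab:comparison} lists what each step replaces. The martingale inequalities that we use are proved in full.

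\paragraph{Scope.}
The regret and error bounds that \citet[Section~5]{sakaue2026} derives for contextual search and online inverse linear optimization rest only on~\eqref{eq:main}, so they hold for our learner too. The operation counts and lower bounds in that paper are separate results, and we do not reprove them. In particular, our learner is not efficient (Section~\ref{sec:cost}), so the polynomial-time claim for contextual search still relies on the original algorithm.

\begin{table}[tb]
\centering
\caption{Ingredients of the two proofs. Locations in the middle column refer to \citet{sakaue2026}.}\label{tab:comparison}
\smallskip
{\footnotesize
\begin{tabular}{>{\raggedright\arraybackslash}p{.14\linewidth}>{\raggedright\arraybackslash}p{.47\linewidth}>{\raggedright\arraybackslash}p{.29\linewidth}}
\toprule
Step & Original proof & This work\\
\midrule
Fixed $\eps$ & Inner loop of moves and revocations, cancellation over the lifetime of each term, trace bound for surviving terms (Section~3) & One coin toss between two martingales (Lemma~\ref{lem:splice})\\
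\addlinespace
General domains & Nets and moment duality to choose coordinates, dyadic initial terms, weighted trace bound, projection correction (Appendices~A.1 and~B) & One exponential-moment estimate (Lemma~\ref{lem:range})\\
\addlinespace
Unknown $N_T(u)$ & Rescaled subgradients, recursive potential, joint variance bound over all splits (Section~4 and Appendix~C) & A two-expert bound applied to each level separately (Lemma~\ref{lem:mix})\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Related Work}\label{sec:related}
We know of no proof of Theorem~\ref{thm:main} other than the original one. The special case of the Euclidean ball with $N_T(u)=0$ arises in online inverse linear optimization. For that problem, \citet{cai2026} obtained regret~$O(d)$ and \citet{sakaue2026multiscale} obtained~$O(\sqrt d)$ in expectation. \citet{gupta2026} achieved~$O(\sqrt d)$ deterministically by revoking metric updates, and \citet{zhou2026} reduced the cost per round of this approach. The case distinction in our proof of Lemma~\ref{lem:splice} is a probabilistic counterpart of their distinction between surviving and revoked updates. From \citet{sakaue2026} we keep the overall plan: prove a bound with an absolute-value offset for fixed~$\eps$, then mix along a chain with geometric parameters, delayed starts, and absolute-value corrections.

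The closest potential to ours is the trace of the square root of the covariance, which \citet{cosson2026} use for contextual search. Our inequality~\eqref{eq:column} also follows from their Lemma~1.1. If $D$ is the increment matrix of a martingale, their potential at the law of its endpoint is $\tr\sqrt{\E DD^\top}$, whereas ours is $\E\tr\sqrt{DD^\top}$. The position of the expectation matters: on the probability simplex, the former can be of order~$\sqrt d$, while the latter is~$O(\log d)$.

Joining martingales to obtain convexity is the idea behind the renorming theorem of \citet{pisier1975} and the method of \citet{burkholder1991}. It was used in online learning by \citet{srebro2011} and \citet{foster2018}. The functional~$\Phi$ is a Hardy-space norm of the kind studied by \citet{pisierxu1997}. Lemma~\ref{lem:range} is a matrix analogue of the $L\log L$ bound on the square function that follows from \citet{davis1970}, and its proof adapts the classical $H^1$--BMO duality and energy inequality \citep{garsia1973}. Our two-expert update is Prod \citep{cesabianchi2007} in the excess-loss form of \citet{gaillard2014}, biased toward one expert in the spirit of \citet{evendar2008} and \citet{sani2014}.

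\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.}
Let $\B_2^d$ be the Euclidean unit ball. The \emph{nuclear norm} of $D\in\R^{d\times n}$ is the sum of its singular values. By the singular value decomposition, it equals
\begin{equation}\label{eq:dual}
\norm{D}_*=\max\{\tr(Y^\top D): Y\in\R^{d\times n},\ YY^\top\preceq I_d\}.
\end{equation}
We write $[b,D]$ for the matrix~$D$ with an extra first column~$b$.

\subsection{Protocol and Normalization}\label{sec:protocol}
The learner knows $\K$, $G$, and~$W$, but not~$T$. The loss~$f_t$ and the vector~$g_t$ may depend on $w_1,\ldots,w_t$. The subgradient inequality gives $R_T(u)\le\Rlin(u)$ and $N_T(u)\le\Delta_T(u)$, so it suffices to prove~\eqref{eq:main}. The learner divides each~$g_t$ by~$G$, and we assume from now on that $G=1$.

\subsection{Width of the Domain}\label{sec:width}
Call a random vector $Z\in\R^d$ \emph{admissible} if $\E Z=0$ and $\E\,\e^{\abs{\inpr{v,Z}}}\le2$ for every $v\in\B_2^d$. The \emph{maximal subexponential mean width} of \citet{sakaue2026} is
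\[
\width(\K)\coloneqq\sup_{Z\text{ admissible}}\ \E\sup_{w\in\K}\inpr{Z,w}.
\]
Throughout, we put $V\coloneqq4W$.

\section{Regularization over Martingales}\label{sec:base}
We first fix~$\eps$ and allow slightly richer feedback. After playing~$w_t$, the learner receives $g_t\in\B_2^d$ together with an arbitrary \emph{anchor} $x_t\in\K$.

\begin{theorem}\label{thm:base}
For every $\eps\in(0,1]$, $u\in\K$, and $T\ge1$, Algorithm~\ref{alg:base} satisfies
\begin{equation}\label{eq:base}
\sum_{t=1}^T\prn[\big]{\inpr{g_t,w_t-u}+\eps\abs{\inpr{g_t,x_t-w_t}}-2\eps\abs{\inpr{g_t,x_t-u}}}\le\frac{129V}{\eps}.
\end{equation}
\end{theorem}
The choice $x_t=w_t$ gives the fixed-parameter bound of \citet[Section~3.5]{sakaue2026}. In Section~\ref{sec:adaptation}, the anchor will be the output of a mixture that contains this learner.

\subsection{The Regularizer and the Learner}\label{sec:learner}
A \emph{martingale in}~$\K$ is a sequence $M=(M_0,\ldots,M_n)$ of $\K$-valued random vectors, each taking finitely many values, such that $M_0$ is deterministic and $\E[M_k\mid M_0,\ldots,M_{k-1}]=M_{k-1}$. The length $n\ge0$ is arbitrary, and we write $M_\fin\coloneqq M_n$. Only the law of~$M$ matters, so $M$ is just a finite tree of points of~$\K$ in which each node is a specified average of its children. Define
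\[
D(M)\coloneqq[M_1-M_0,\ \ldots,\ M_n-M_{n-1}]\in\R^{d\times n}
\qquad\text{and}\qquad
\Phi(M)\coloneqq\E\norm{D(M)}_*.
\]
The surrogate loss and the FTRL objective of round~$t$ are
\begin{equation}\label{eq:objective}
\ell_t(w)\coloneqq\inpr{g_t,w}+2\eps\abs{\inpr{g_t,w-x_t}}
\qquad\text{and}\qquad
F_t(M)\coloneqq\sum_{s=1}^{t-1}\E\,\ell_s(M_\fin)-\frac{128}{\eps}\Phi(M).
\end{equation}
Let $F_t^\star$ be the infimum of~$F_t$ over all martingales in~$\K$. It is finite by Lemma~\ref{lem:range} below. The learner never samples from a martingale, and it chooses among near-minimizers by any fixed rule, so it is deterministic.

\begin{algorithm}[tb]
\caption{FTRL over Martingales}\label{alg:base}
\KwIn{Domain $\K$, bound $V\ge4\width(\K)$, parameter $\eps\in(0,1]$.}
\For{$t=1,2,\ldots$}{
Choose a martingale $M^{(t)}$ in $\K$ with $F_t(M^{(t)})\le F_t^\star+\gamma_t$, where $\gamma_t\coloneqq V/(t(t+1))$\;
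Play its starting point $w_t\leftarrow M^{(t)}_0$ and receive $g_t$ and $x_t$\;}
\end{algorithm}

\subsection{Two Properties of the Regularizer}\label{sec:properties}
The first property is the only place where the width enters.

\begin{lemma}\label{lem:range}
Every martingale $M$ in $\K$ satisfies $0\le\Phi(M)\le4\width(\K)\le V$.
\end{lemma}

For the second, let $M$ and $M'$ be martingales in~$\K$. We may assume that they have equal lengths, since appending constant steps changes neither~$\Phi$ nor the endpoint. Their \emph{splice} $M*M'$ starts at $(M_0+M_0')/2$, moves to $M_0$ or~$M_0'$ according to a fair coin, and then follows $M$ or~$M'$, respectively. It is again a martingale in~$\K$.

\begin{lemma}\label{lem:splice}
For all martingales $M,M'$ in $\K$ and all $g\in\B_2^d$, $x\in\K$, and $\eps\in(0,1]$, we have
\[
\frac{128}{\eps}\prn[\big]{2\Phi(M*M')-\Phi(M)-\Phi(M')}\ge2\abs{\inpr{g,M_0'-M_0}}-\eps\,\E\abs{\inpr{g,M'_\fin-x}}.
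\]
\end{lemma}
We prove the two lemmas in Sections~\ref{sec:range-proof} and~\ref{sec:splice-proof}.

\subsection{Regret Guarantee via Splicing}\label{sec:regret}
\begin{proof}[Proof of Theorem~\ref{thm:base}]
Fix $t$, write $M\coloneqq M^{(t)}$, and let $M'$ be any martingale in~$\K$. Put
\[
\delta\coloneqq\abs{\inpr{g_t,M_0'-w_t}}\qquad\text{and}\qquad\alpha\coloneqq\E\abs{\inpr{g_t,M'_\fin-x_t}}.
\]
The expected loss of $M*M'$ is the average of the expected losses of $M$ and~$M'$. Hence Lemma~\ref{lem:splice} gives
\[
2F_t^\star\le2F_t(M*M')\le F_t(M)+F_t(M')-2\delta+\eps\alpha.
\]
Since $F_t(M)\le F_t^\star+\gamma_t$, we obtain $F_t(M')\ge F_t^\star-\gamma_t+2\delta-\eps\alpha$. Since $\E M'_\fin=M'_0$, we also have
\[
\E\,\ell_t(M'_\fin)\ge\inpr{g_t,w_t}-\delta+2\eps\alpha
\qquad\text{and}\qquad
\abs{\inpr{g_t,x_t-w_t}}\le\delta+\alpha.
\]
Combining these three inequalities and using $\eps\le1$ yields
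\[
F_{t+1}(M')\ge F_t^\star-\gamma_t+\inpr{g_t,w_t}+\delta+\eps\alpha
\ge F_t^\star-\gamma_t+\inpr{g_t,w_t}+\eps\abs{\inpr{g_t,x_t-w_t}}.
\]
We take the infimum over~$M'$ and sum over~$t$. As $\sum_t\gamma_t\le V$, this gives
\[
\sum_{t=1}^T\prn[\big]{\inpr{g_t,w_t}+\eps\abs{\inpr{g_t,x_t-w_t}}}\le F_{T+1}^\star-F_1^\star+V.
\]
The constant martingale at~$u$ shows that $F_{T+1}^\star\le\sum_{t=1}^T\ell_t(u)$, and Lemma~\ref{lem:range} gives $-F_1^\star\le128V/\eps$. This proves~\eqref{eq:base}.
\end{proof}

\subsection{Proof of the Width Bound}\label{sec:range-proof}
\begin{proof}[Proof of Lemma~\ref{lem:range}]
Write $\E_k$ for the expectation given $M_0,\ldots,M_k$. For each realization of~$M$, choose a maximizer $Y=[y_1,\ldots,y_n]$ in~\eqref{eq:dual} for $D=D(M)$. Each~$y_k$ may depend on the whole path. Define
\[
Z\coloneqq\sum_{k=1}^n\prn*{\E_ky_k-\E_{k-1}y_k}.
\]
Then $\E Z=0$. Since $\E\inpr{\E_jy_k,M_n}=\E\inpr{y_k,M_j}$ for all $j$ and~$k$, we have
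\[
\Phi(M)=\sum_{k=1}^n\E\inpr{y_k,M_k-M_{k-1}}=\E\inpr{Z,M_n}\le\E\sup_{w\in\K}\inpr{Z,w}.
\]
It remains to show that $Z/4$ is admissible. Fix $v\in\B_2^d$ and put
\[
a_k\coloneqq\inpr{v,y_k},\qquad
\zeta_k\coloneqq\E_ka_k-\E_{k-1}a_k,\qquad
q_k\coloneqq\E_{k-1}[a_k^2],\qquad\text{and}\qquad
Q\coloneqq\sum_{k=1}^nq_k.
\]
Thus $\inpr{v,Z}=\sum_k\zeta_k$, and $\sum_ka_k^2=\norm{Y^\top v}_2^2\le1$ on every path.

We have $\abs{\zeta_k}\le2$, $\E_{k-1}\zeta_k=0$, and $\E_{k-1}[\zeta_k^2]\le q_k$. The bound $\e^s\le1+s+s^2$ for $\abs{s}\le1$ therefore gives $\E_{k-1}\e^{\pm\zeta_k/2-q_k/4}\le1$. Iterating over~$k$ and adding the results for the two signs, we get
\begin{equation}\label{eq:supermartingale}
\E\,\e^{\abs{\inpr{v,Z}}/2-Q/4}\le2.
\end{equation}

Next, $q_1,\ldots,q_j$ are determined by $M_0,\ldots,M_{j-1}$, and $\E_{j-1}\sum_{k\ge j}q_k=\E_{j-1}\sum_{k\ge j}a_k^2\le1$. For every integer $m\ge1$, summing out the indices one at a time, largest first, thus gives
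\[
\E Q^m\le m!\ \E\sum_{k_1\le\cdots\le k_m}q_{k_1}\cdots q_{k_m}\le m!.
\]
Hence $\E\,\e^{Q/4}\le\sum_{m\ge0}4^{-m}=4/3$. By~\eqref{eq:supermartingale} and the Cauchy--Schwarz inequality, we conclude that $\E\,\e^{\abs{\inpr{v,Z}}/4}\le\sqrt{2\cdot4/3}<2$.
\end{proof}

\subsection{Proof of the Splicing Inequality}\label{sec:splice-proof}
We use the weak-type inequality for the square function, due to \citet{burkholder1966}. The short argument below is based on the special function in \citet{burkholder1991}.

\begin{lemma}\label{lem:weak}
Let $\xi_0,\ldots,\xi_n$ be a real martingale on a finite probability space. Put $\xi_{-1}\coloneqq0$ and $S_k\coloneqq\prn[\big]{\sum_{j=0}^k(\xi_j-\xi_{j-1})^2}^{1/2}$. Then $\Pr(S_n\ge s)\le2\,\E\abs{\xi_n}/s$ for every $s>0$.
\end{lemma}
\begin{proof}
By scaling, take $s=1$. Let $A$ be the event that $\abs{\xi_k}+S_k\ge1$ for some $k\in\{0,\ldots,n\}$. Let $\tau$ be the first such~$k$, with $\tau\coloneqq n$ outside~$A$. We claim that
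\begin{equation}\label{eq:stopped}
S_\tau^2-\xi_\tau^2\ge\mathbf 1_A-2\abs{\xi_\tau}.
\end{equation}
Outside~$A$, this holds because $\abs{\xi_\tau}<1$. On~$A$, we have $S_\tau\ge1-\abs{\xi_\tau}$, and $\abs{\xi_{\tau-1}}<1$ gives $S_\tau\ge\abs{\xi_\tau-\xi_{\tau-1}}\ge\abs{\xi_\tau}-1$. Thus $S_\tau^2\ge(1-\abs{\xi_\tau})^2$, which is~\eqref{eq:stopped}. Now $S_k^2-\xi_k^2$ is a martingale starting at zero, so optional stopping gives $\Pr(S_n\ge1)\le\Pr(A)\le2\,\E\abs{\xi_\tau}\le2\,\E\abs{\xi_n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
We first bound the effect of one extra column. For all $D\in\R^{d\times n}$, $b\in\R^d$, and $h\in\B_2^d$, we have
\begin{equation}\label{eq:column}
\norm{[b,D]}_*-\norm{D}_*\ge\inpr{h,b}-\norm{h}_2\norm{D^\top h}_2.
\end{equation}
Indeed, let $Y$ attain the maximum in~\eqref{eq:dual} for~$D$, and set $\widetilde Y\coloneqq[h,(I_d-hh^\top)Y]$. Then $\widetilde Y\widetilde Y^\top\preceq hh^\top+(I_d-hh^\top)^2\preceq I_d$. Testing $[b,D]$ against~$\widetilde Y$ gives $\norm{[b,D]}_*\ge\inpr{h,b}+\norm{D}_*-\inpr{Y^\top h,D^\top h}$, and~\eqref{eq:column} follows from $\norm{Y^\top h}_2\le\norm{h}_2$.

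Now put $b\coloneqq(M_0'-M_0)/2$, $\delta\coloneqq2\abs{\inpr{g,b}}$, $\alpha\coloneqq\E\abs{\inpr{g,M'_\fin-x}}$, and $\theta\coloneqq\eps/16$. The first increment of the splice is $\mp b$, so
\[
2\Phi(M*M')=\E\norm{[-b,D(M)]}_*+\E\norm{[b,D(M')]}_*.
\]
By~\eqref{eq:column} with $h=0$, an extra column never lowers the nuclear norm. This settles the case $\delta=0$. Otherwise, replacing $g$ by~$-g$ if necessary, assume $\inpr{g,b}=\delta/2>0$. By~\eqref{eq:column} with $h=\theta g$, the column~$b$ raises $\norm{D(M')}_*$ by at least $\theta\delta/4$ on the event $\norm{D(M')^\top g}_2<\delta/(4\theta)$. Lemma~\ref{lem:weak} applied to $\xi_k=\inpr{g,M_k'-x}$, for which $S_n\ge\norm{D(M')^\top g}_2$, shows that this event fails with probability at most $8\theta\alpha/\delta$. Therefore,
\[
2\Phi(M*M')-\Phi(M)-\Phi(M')\ge\frac{\theta\delta}{4}\prn*{1-\frac{8\theta\alpha}{\delta}}=\frac{\eps}{128}(2\delta-\eps\alpha).\qedhere
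\]
\end{proof}

\subsection{Computational Cost}\label{sec:cost}
The regret analysis only requires that a near-minimizer~$M^{(t)}$ exists. Appendix~\ref{app:finite} shows that one can be found by a finite search over $(d+1)$-ary trees whose depth is polynomial in $d$, $t$, and~$1/\eps$. Such trees have exponential size, and we make no claim of efficiency.

\section{Adaptation via a Chain of Two-Expert Mixtures}\label{sec:adaptation}
We now prove Theorem~\ref{thm:main}. Lemma~\ref{lem:range}, applied to a single fair step from $(u+u')/2$ to $u$ or~$u'$, gives
\begin{equation}\label{eq:diameter}
\norm{u-u'}_2\le2V\qquad\text{for all }u,u'\in\K.
\end{equation}

\paragraph{Levels.}
Level $i\ge1$ is \emph{awake} from round $t_i\coloneqq6^{i-1}$ onward. It runs its own copy of Algorithm~\ref{alg:base} with $\eps_i\coloneqq6^{-i}$, whose prediction in round~$t$ we denote by~$w_t^{(i)}$. It mixes this prediction with the output $x_t^{(i+1)}$ of the next level to form its own output~$x_t^{(i)}$, which also serves as the anchor for its copy. Levels that are not yet awake output a fixed point $w_\circ\in\K$. The learner plays the output of level~$1$; see Algorithm~\ref{alg:chain}.

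\begin{algorithm}[tb]
\caption{Chain of Mixtures (with inputs divided by $G$)}\label{alg:chain}
\KwIn{Domain $\K$, point $w_\circ\in\K$, bound $V=4W$.}
\For{$t=1,2,\ldots$}{
If $t=t_i$ for some $i$, start copy $i$ and set $p_t^{(i)}\leftarrow1/2$ and $\eta_i\leftarrow\eps_i/(18V)$\;
Let $x_t^{(i)}=w_\circ$ for all $i$ with $t_i>t$\;
\ForEach{awake level $i$, in decreasing order}{
$x_t^{(i)}\leftarrow p_t^{(i)}w_t^{(i)}+(1-p_t^{(i)})\,x_t^{(i+1)}$\;}
Play $w_t\leftarrow x_t^{(1)}$ and receive $g_t\in\B_2^d$\;
\ForEach{awake level $i$}{
Send $g_t$ and the anchor $x_t^{(i)}$ to copy $i$\;
$z\leftarrow\inpr{g_t,x_t^{(i+1)}-w_t^{(i)}}$ and $\widetilde z\leftarrow z-\frac23\eps_i\abs{z}$\;
$p_{t+1}^{(i)}\leftarrow p_t^{(i)}+\eta_i\,p_t^{(i)}(1-p_t^{(i)})\,\widetilde z$\;}}
\end{algorithm}

\paragraph{Guarantee of One Mixture.}
The excess losses of level~$i$ over its two experts are
\[
a_t^{(i)}\coloneqq\inpr{g_t,x_t^{(i)}-x_t^{(i+1)}}\quad(t\ge1)
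\qquad\text{and}\qquad
b_t^{(i)}\coloneqq\inpr{g_t,x_t^{(i)}-w_t^{(i)}}\quad(t\ge t_i).
\]
The correction in~$\widetilde z$ favors the next level. This is why the absolute values below carry opposite signs.

\begin{lemma}\label{lem:mix}
All weights $p_t^{(i)}$ lie in $(0,1)$, and for all $i,T\ge1$ we have
\[
\sum_{t=1}^T\prn*{a_t^{(i)}+\frac{\eps_i}{3}\abs{a_t^{(i)}}}\le\frac{13V}{\eps_i}
\qquad\text{and}\qquad
\sum_{t=t_i}^T\prn*{b_t^{(i)}-\eps_i\abs{b_t^{(i)}}}\le\frac{13V}{\eps_i}.
\]
\end{lemma}
\begin{proof}
For $t<t_i$ we have $a_t^{(i)}=0$. Fix $t\ge t_i$, drop the indices, and let $p'$ be the updated weight. By induction on~$t$, all current weights lie in $(0,1)$, so all outputs lie in~$\K$ and~\eqref{eq:diameter} gives $\abs{z}\le2V$. From $\abs{\widetilde z}\le\frac53\abs{z}$ we get $\eta\abs{\widetilde z}\le1/2$ and $\eta\widetilde z^2\le\eps\abs{z}/3$. The update reads
\[
\frac{p'}{p}=1+\eta(1-p)\widetilde z\qquad\text{and}\qquad\frac{1-p'}{1-p}=1-\eta p\widetilde z,
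\]
so $p'\in(0,1)$. We have $a=-pz$ and $b=(1-p)z$. Using $\log(1+s)\ge s-s^2$ for $\abs{s}\le1/2$, we obtain
\begin{align*}
\log\frac{1-p'}{1-p}&\ge\eta p\prn*{-\widetilde z-\eta\widetilde z^2}\ge\eta\prn*{a+\frac\eps3\abs{a}},\\
\log\frac{p'}{p}&\ge\eta(1-p)\prn*{\widetilde z-\eta\widetilde z^2}\ge\eta\prn*{b-\eps\abs{b}}.
\end{align*}
Each left-hand side telescopes over~$t$ to at most $\log2$, and $(\log2)/\eta\le13V/\eps$.
\end{proof}

\paragraph{Comparison of Level $i$ with $u$.}
Fix $u\in\K$ and $T\ge1$, and put $r_t^{(i)}\coloneqq\inpr{g_t,x_t^{(i)}-u}$. Theorem~\ref{thm:base} for copy~$i$ states that
\[
\sum_{t=t_i}^T\prn*{r_t^{(i)}-b_t^{(i)}+\eps_i\abs{b_t^{(i)}}-2\eps_i\abs{r_t^{(i)}}}\le\frac{129V}{\eps_i},
\]
where the sum is empty if $T<t_i$. Adding the second bound of Lemma~\ref{lem:mix} cancels both terms in~$b_t^{(i)}$. By~\eqref{eq:diameter}, the rounds before~$t_i$ contribute at most $2Vt_i\le V/\eps_i$. Hence
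\begin{equation}\label{eq:level}
\sum_{t=1}^T\prn*{r_t^{(i)}-2\eps_i\abs{r_t^{(i)}}}\le\frac{143V}{\eps_i}.
\end{equation}

\paragraph{Passing from Level $i$ to Level $1$.}
The learner's excess loss is $r_t\coloneqq\inpr{g_t,w_t-u}=r_t^{(i)}+\sum_{j<i}a_t^{(j)}$. Since $2\eps_i\le\eps_j/3$ for $j<i$, the triangle inequality gives
\[
r_t-2\eps_i\abs{r_t}\le r_t^{(i)}-2\eps_i\abs{r_t^{(i)}}+\sum_{j<i}\prn*{a_t^{(j)}+\frac{\eps_j}{3}\abs{a_t^{(j)}}}.
\]
We sum over~$t$ and use $\sum_{t=1}^T\abs{r_t}=\Rlin(u)+2N_T(u)$. By~\eqref{eq:level} and the first bound of Lemma~\ref{lem:mix},
\begin{equation}\label{eq:top}
(1-2\eps_i)\Rlin(u)-4\eps_iN_T(u)\le\frac{143V}{\eps_i}+\sum_{j<i}\frac{13V}{\eps_j}\le\frac{146V}{\eps_i}.
\end{equation}

\paragraph{Choice of the Level.}
As $1-2\eps_i\ge2/3$, inequality~\eqref{eq:top} gives $\Rlin(u)\le6\eps_iN_T(u)+219V/\eps_i$ for every $i\ge1$. Take the least $i\ge1$ with $6^i\ge\sqrt{N_T(u)/V}$. Then $\eps_iN_T(u)\le\sqrt{VN_T(u)}$ and $1/\eps_i\le6+6\sqrt{N_T(u)/V}$, so
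\[
\Rlin(u)\le1320\prn*{V+\sqrt{VN_T(u)}}\le5280\prn*{W+\sqrt{WN_T(u)}}.
\]
This is~\eqref{eq:main} for $G=1$. By Section~\ref{sec:protocol}, the proof of Theorem~\ref{thm:main} is complete.\qed

\appendix
\section{Implementation by Finite Search}\label{app:finite}
This appendix is not used in the regret analysis. It bounds the size of the trees that Algorithm~\ref{alg:base} has to consider.

\begin{proposition}\label{prop:finite}
For every martingale $M$ in $\K$ and every integer $m\ge1$, there is a martingale $M'$ in~$\K$ of length~$m$, with at most $d+1$ children per node, such that $F_t(M')\le F_t(M)+768\,dV m^{-1/6}/\eps$.
\end{proposition}
\begin{proof}
We first merge small steps. Let $n$ be the length of~$M$, and put $\rho\coloneqq2Vm^{-1/3}$ and $\tau_0\coloneqq0$. Let $\tau_j$ be the first $k>\tau_{j-1}$ with $\norm{M_k-M_{\tau_{j-1}}}_2\ge\rho$, or~$n$ if there is none. By optional stopping, $M'\coloneqq(M_{\tau_0},\ldots,M_{\tau_m})$ is a martingale, and $\E\,\ell_s(M'_\fin)\le\E\,\ell_s(M_\fin)$ because each~$\ell_s$ is convex. To compare the values of~$\Phi$, split $D(M)=[D_1,D_2]$ after column~$\tau_m$, so that $\Phi(M)\le\E\norm{D_1}_*+\E\norm{D_2}_*$.

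By~\eqref{eq:diameter} and the orthogonality of martingale increments, both $D(M)$ and $D(M')$ have expected squared Frobenius norm at most~$4V^2$. If $\tau_m<n$, all $m$ increments of~$M'$ have norm at least~$\rho$. Hence $\Pr(\tau_m<n)\le4V^2/(m\rho^2)=m^{-1/3}$, and
\[
\E\norm{D_2}_*\le\sqrt{d\,\E\norm{D_2}_{\mathrm F}^2}=\sqrt{d\,\E\norm{M_n-M_{\tau_m}}_2^2}\le2\sqrt d\,Vm^{-1/6}.
\]
For $\tau_{j-1}<k\le\tau_j$ with $j\le m$, put $v_k\coloneqq M_{k-1}-M_{\tau_{j-1}}$, and put $v_k\coloneqq0$ for $k>\tau_m$. Then $v_k$ is determined by $M_0,\ldots,M_{k-1}$ and has norm at most~$\rho$. Expanding the merged increments gives
\[
A\coloneqq D(M')D(M')^\top-D_1D_1^\top=\sum_{k=1}^n\prn*{v_k(M_k-M_{k-1})^\top+(M_k-M_{k-1})v_k^\top}.
\]
The summands are martingale differences, so $\E\norm{A}_{\mathrm F}^2\le16\rho^2V^2$. By Weyl's inequality, corresponding singular values of $D_1$ and~$D(M')$ differ by at most $\norm{A}_{\mathrm F}^{1/2}$. Thus $\E\norm{D_1}_*\le\Phi(M')+2d\sqrt{\rho V}$. Altogether, $\Phi(M)\le\Phi(M')+6dVm^{-1/6}$, which gives the stated bound on~$F_t(M')$.

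We then reduce the branching, starting at the root. With the subtrees of a node held fixed, $F_t$ is affine in the transition probabilities at that node. These are nonnegative and obey $d+1$ linear equations, which fix their sum and the mean of the children. Replacing them by an optimal basic solution leaves at most $d+1$ children and does not increase~$F_t$.
\end{proof}

For $m=\lceil(1536\,d\,t(t+1)/\eps)^6\rceil$, restricting to complete $(d+1)$-ary trees of depth~$m$ therefore raises the infimum of~$F_t$ by at most~$\gamma_t/2$. Such a tree is specified by its leaves in~$\K$ and its transition probabilities. These parameters range over a compact set on which $F_t$ is Lipschitz. Hence the best tree in a sufficiently fine finite net, with ties broken in a fixed order, is a valid choice of~$M^{(t)}$.

\end{document}
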